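\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}

\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\PP}{\mathbb{P}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\begin{document}
\title{Entanglement capacity of superpositions of\\ fermionic Gaussian states}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Across a balanced cut, the average capacity of entanglement is extensive for random fermionic Gaussian states and bounded for Haar random states. We determine how one behavior turns into the other when $K$ independent Gaussian states, with or without a particle number constraint, are superposed with equal weights and random phases. For subsystems of $m\le n$ modes with $n-m$ fixed, we prove an asymptotic formula for the average capacity that is uniform in $K$. To leading order, the capacity keeps its Gaussian value $(\pi^2/8-1)m$ until $K$ approaches $(\e/2)^m$. It then collapses within a window of width $\sqrt m$ in $\ln K$, along an explicit profile. It reaches its Haar value later than the entropy does: in an explicit range of $K$, the entropy is within $o(1)$ of its Haar value while the capacity still grows as a power of $m$. We also locate the threshold for subsystems of proportional size, with the particle number, if fixed, between $m$ and $n$. The proofs rest on a dimension-free estimate for the entanglement spectrum of such superpositions, valid for every isotropic ensemble of states.
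\end{abstract}

\noindent{\it Keywords}: entanglement capacity, fermionic Gaussian states, superpositions, entanglement spectrum, random matrix theory

\section{Introduction}\label{sec:intr}
The capacity of entanglement is the variance of the modular Hamiltonian, whose mean is the von Neumann entropy~\cite{YQ10,Boer19}. It separates two standard models of random pure states more sharply than the entropy does. For two subsystems of $m$ fermionic modes each, the average entropy grows linearly in $m$ both for Haar random states~\cite{Page93} and for random fermionic Gaussian states~\cite{BHK21,BHKRV22}. The average capacity tends to $\pi^2/3-11/4$ in the first model~\cite{Boer19,Okuyama21,Wei23}, but grows as $(\pi^2/8-1)m$ in the second. Bhattacharjee, Nandy and Pathak~\cite{BNP21} found this coefficient and proposed it as a signature of integrability. Huang and Wei~\cite{HWcap} computed the exact average with and without a particle number constraint, and showed that the two ensembles share the coefficient. The two models are connected by superposition: a normalized sum of $K$ independent Gaussian states with random phases is Gaussian for $K=1$, and becomes Haar random in its symmetry sector as $K\to\infty$. We ask how many terms are needed before the capacity loses its Gaussian signature, and whether the entropy loses it at the same point.

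The entanglement of superpositions has been studied mainly through entropies, beginning with the bounds of~\cite{LPS06}. Random superpositions of maximally entangled states were treated in~\cite{ZPNC11}, and those of product basis states in~\cite{DK20,LSL25}. In both cases each term has a flat spectrum, and hence zero capacity. The closest work is that of Quinn, Heath and Kells~\cite{QHK26}; see also~\cite{Steep}. For ensembles with submaximal second R\'enyi entropy density, Gaussian states included, they found that superposing $K$ terms initially raises the entropy by $\ln K$, so that Haar-like entanglement requires exponentially many terms. To our knowledge, neither the capacity of these superpositions nor the sharp threshold for their von Neumann entropy has been determined.

We obtain both here, for equal weights and independent uniform phases. For subsystems of $m\le n$ modes with $n-m$ fixed, our main formula is
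\begin{equation*}
\E[C]\sim v\,\V\big[(G-t)_+\big]+c_\infty,\qquad t=\frac{\ln K-(1-\ln2)m}{\sqrt v},
\end{equation*}
as $m\to\infty$, uniformly in $K$. Here $v$ is the average capacity of one Gaussian state, $c_\infty$ is the limiting Haar value, $G$ is a standard normal variable, and $\V$ denotes the variance. It follows that the capacity still detects the Gaussian origin of the state after the entropy has saturated. The underlying fact holds for any isotropic ensemble: superposition shifts the mean entanglement spectrum by $\ln K$ and cuts it off at a level set by the dimensions. Similar minimum rules were proposed in holography~\cite{AP21}. For random tensor networks with Gaussian-distributed entries, such a rule was proved in~\cite{CLPWW22}, as a weak limit on the central limit scale and with a logarithmic error for the entropy. For superpositions we bound the error in each Wasserstein distance by a constant independent of the ensemble, the dimensions and $K$. This precision lets us follow the capacity all the way down to order one.

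Section~\ref{sec:formulation} defines the model and states three propositions and two corollaries, which are proved in section~\ref{sec:proofs}. Appendix~\ref{app:single} contains the estimates for a single Gaussian state, and appendix~\ref{app:mp} proves the form of the Marchenko--Pastur law that we use.

\section{Problem formulation and main results}\label{sec:formulation}
\subsection{Problem formulation}
Let $N=m+n$ fermionic modes be divided into subsystems $A$ and $B$ of $m\le n$ modes. All states will lie in a symmetry sector
\begin{equation}\label{eq:sector}
\mathcal H=\bigoplus_q\mathbb C^{d_q}\otimes\mathbb C^{d'_q},\qquad D=\dim\mathcal H=\sum_qd_qd'_q.
\end{equation}
We identify a vector $X\in\mathcal H$ with a block diagonal matrix whose blocks $X_q$ have size $d_q\times d_q'$. Its squared singular values are denoted by $\lambda_i(X)$, its Hilbert--Schmidt norm by $\|X\|$, and its Schatten norms by $\|X\|_j$. For a unit vector, the $\lambda_i$ are the eigenvalues of the reduced density matrix, and the entropy and capacity are
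\begin{equation}
S=-\sum_i\lambda_i\ln\lambda_i,\qquad C=\sum_i\lambda_i\ln^2\lambda_i-S^2.
\end{equation}
A random unit vector $\phi\in\mathcal H$ is called \emph{isotropic} if $\E|\phi\rangle\langle\phi|=\mathbb I/D$.

\subsubsection*{-- Fermionic Gaussian states with and without particle number constraint}
In the case of an \emph{arbitrary particle number}, $\phi$ is the image of the vacuum under the Gaussian unitary associated with a Haar random element of $\mathrm{SO}(2N)$. The sector is the even subspace, the label $q\in\{0,1\}$ is the parity of $A$, and we set
\begin{equation}
d_q=2^{m-1},\qquad d_q'=2^{n-1},\qquad \nu=1/2.
\end{equation}
In the case of a \emph{fixed particle number} $p$, the state $\phi$ is the Slater determinant of $p$ columns of a Haar random element of $\mathrm U(N)$. As in~\cite{HWcap}, we always assume $m\le p\le n$. The label $q\in\{0,\dots,m\}$ counts the particles in $A$, and
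\begin{equation}
d_q=\binom mq,\qquad d'_q=\binom n{p-q},\qquad \nu=p/N.
\end{equation}
Both groups act irreducibly on their sectors, so both ensembles are isotropic.

The $\lambda_i(\phi)$ are the $2^m$ products $\prod_{j=1}^m(1\pm x_j)/2$, where the $x_j$ have a joint density proportional to~\cite{BHK21,BHKRV22,HWcap}
\begin{equation}\label{eq:density}
\prod_{i<j}\big(x_i^\gamma-x_j^\gamma\big)^2\prod_{i}(1-x_i)^a(1+x_i)^b .
\end{equation}
The parameters are $\gamma=2$, $a=b=n-m$, $x_i\in[0,1]$ for an arbitrary particle number, and $\gamma=1$, $a=n-p$, $b=p-m$, $x_i\in[-1,1]$ for a fixed one. With $h(y)=-y\ln y-(1-y)\ln(1-y)$, one has
\begin{equation}\label{eq:linear}
S(\phi)=\sum_{i=1}^m h\Big(\frac{1+x_i}2\Big),\qquad C(\phi)=\sum_{i=1}^m\frac{1-x_i^2}4\ln^2\frac{1+x_i}{1-x_i}.
\end{equation}
We write $\mu=\E[S(\phi)]$ and $v=\E[C(\phi)]$. Exact formulas for $v$ are given in~\cite[propositions 1 and 2]{HWcap}. By~\cite[corollary 1]{HWcap}, in both cases
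\begin{equation}\label{eq:v}
\frac vm\longrightarrow\frac{\pi^2}8-1\qquad\text{as $m\to\infty$ with $n-m$ fixed.}
\end{equation}
In terms of the digamma function $\psi_0$, the average entropies for an arbitrary and a fixed particle number are, respectively~\cite{BHK21,BHKRV22},
\begin{align*}
\mu&=(N-\tfrac12)\psi_0(2N)-(n-\tfrac12)\psi_0(2n)-(m-\tfrac14)\psi_0(N)-\tfrac14\psi_0(n)-m,\\
\mu&=N\psi_0(N)-n\psi_0(n+1)-m\nu\psi_0(p)-m(1-\nu)\psi_0(N-p)-m+n/N.
\end{align*}
In all statements about Gaussian states we assume $m\ge f_0N$ for a fixed $f_0>0$. Since $\psi_0(x)=\ln x+O(1/x)$, both formulas then give
\begin{equation}\label{eq:mu}
\mu=m\,h(\nu)-N\kappa(m/N)+O(1),\qquad \kappa(f)=f+(1-f)\ln(1-f).
\end{equation}
The function $\kappa$ is positive and increasing on $(0,1/2]$. The positive constants $c,c'$ and those implied by $O(\cdot)$ may change from line to line. They may depend on fixed parameters such as $f_0$, but never on $N$ or $K$.

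\subsubsection*{-- Superpositions and their entanglement spectrum}
Let $\phi_1,\dots,\phi_K$ be independent copies of an isotropic vector $\phi$, and let $\theta_1,\dots,\theta_K$ be independent uniform phases, independent of the $\phi_k$. We study the state
\begin{equation}\label{eq:super}
\Psi_K=\frac X{\|X\|},\qquad X=\sum_{k=1}^K\xi_k,\qquad \xi_k=\frac{\e^{\imath\theta_k}\phi_k}{\sqrt K}.
\end{equation}
Almost surely $X\neq0$, and $\E\|X\|^2=1$. The mean entanglement spectra of $\phi$ and $X$ are the laws of random pairs
\begin{equation}\label{eq:HT}
(Q,H)\sim\E\sum_{q,i}\lambda_i(\phi_q)\,\delta_{(q,\,-\ln\lambda_i(\phi_q))},\qquad
(Q,T)\sim\E\sum_{q,i}\lambda_i(X_q)\,\delta_{(q,\,-\ln\lambda_i(X_q))},
\end{equation}
where the subscript $q$ denotes the block. Thus $H=-\ln\lambda$ is obtained by drawing $\phi$ and then one of its eigenvalues $\lambda$, with probability $\lambda$. Under both laws $\PP(Q=q)=w_q$, where we define
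\begin{equation}
w_q=\frac{d_qd_q'}D,\qquad \ell_q=\ln\frac D{d_q+d_q'},\qquad M=\min\{H+\ln K,\ \ell_Q\}.
\end{equation}
The law of $M$ involves the spectrum of only one term of the superposition.

\subsection{Main results}
The first result does not require the terms to be Gaussian.

\begin{proposition}\label{prop1}
For any sector~\eqref{eq:sector}, any isotropic vector $\phi$ and any $K\ge1$, the variables $Q$, $H$ and $T$ can be defined on one probability space so that
\begin{equation}\label{eq:prop1}
\big(\E|T-M|^r\big)^{1/r}\le16\,r\qquad\text{for all }r\ge1.
\end{equation}
\end{proposition}

The proof is in section~\ref{sec:p1}. For Gaussian terms, proposition~\ref{prop1} leads to the following finite-size formulas, proved in section~\ref{sec:p2}.

\begin{proposition}\label{prop2}
For both Gaussian ensembles with $m\ge f_0N$, and for all $K\ge1$,
\begin{gather}
\E[S(\Psi_K)]=\E[M]+O(1),\qquad \sqrt{\E[C(\Psi_K)]}=\sqrt{\V[M]}+O(1),\label{eq:master}\\
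\V[S(\Psi_K)]+\V[C(\Psi_K)]=O\big(K^{-1}+\e^{-cN}\big).\label{eq:selfav}
\end{gather}
If in addition $\ln K\le(\kappa(m/N)-\epsilon)N$ for a fixed $\epsilon>0$, then
\begin{align}
\E[S(\Psi_K)]&=\mu+\ln K+O(\e^{-cN}),\label{eq:subS}\\
\E[C(\Psi_K)]&=v+\Big(1-\frac1K\Big)\V[S(\phi)]+O(\e^{-cN}).\label{eq:subC}
\end{align}
\end{proposition}

Equation~\eqref{eq:subS} is the logarithmic enhancement found in~\cite{QHK26}, here with an exponentially small error at every growth rate of $K$ below the threshold. The right-hand side of~\eqref{eq:subC} is explicit, because $\V[S(\phi)]$ is known exactly for both ensembles~\cite{HWvar}. By~\eqref{eq:selfav}, whenever $K\to\infty$ the averages also describe a typical individual state up to $o(1)$.

We next describe the whole crossover when $n-m$ is fixed. Put $\alpha=2^{m-n}$, and let $\Lambda$ follow the size-biased Marchenko--Pastur law, which has the density
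\begin{equation}
\frac{\sqrt{(\lambda_+-\lambda)(\lambda-\lambda_-)}}{2\pi\alpha},\qquad \lambda_-\le\lambda\le\lambda_+,\qquad\lambda_\pm=(1\pm\sqrt\alpha)^2.
\end{equation}
Let $G$ be a standard normal variable independent of $\Lambda$. Set $\Theta=0$ for an arbitrary particle number and $\Theta=G^2/4-(\ln2)/2$ for a fixed one, and define
\begin{equation}
s_\infty=\E[\Theta-\ln\Lambda],\qquad c_\infty=\V[\Theta-\ln\Lambda].
\end{equation}

\begin{proposition}\label{prop3}
For both Gaussian ensembles, let $m\to\infty$ with $n-m$ fixed, and put
\begin{equation}\label{eq:t}
t=\frac{\ln K-(1-\ln2)m}{\sqrt v}.
\end{equation}
Then, uniformly in $K\ge1$ and with $x_+=\max\{x,0\}$,
\begin{align}
\E[C(\Psi_K)]&=(1+o(1))\Big(v\,\V\big[(G-t)_+\big]+c_\infty\Big),\label{eq:prop3C}\\
\E[S(\Psi_K)]&=m\ln2+s_\infty-(1+o(1))\sqrt v\;\E\big[(G-t)_+\big]+o(1).\label{eq:prop3S}
\end{align}
\end{proposition}

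\begin{remark}
When $K\to\infty$ at fixed $N$, the central limit theorem shows that $\Psi_K$ converges in law to a Haar random vector of $\mathcal H$. Since proposition~\ref{prop3} is uniform in $K$, the numbers $m\ln2+s_\infty$ and $c_\infty$ are the Haar averages of the sector up to $o(1)$. For $m=n$, differentiating the logarithm of $\E[\Lambda^s]=\Gamma(2s+3)/(\Gamma(s+2)\Gamma(s+3))$ twice at $s=0$ gives
\begin{equation*}
c_\infty=\frac{\pi^2}3-\frac{11}4\quad\text{(arbitrary particle number)},\qquad c_\infty=\frac{\pi^2}3-\frac{21}8\quad\text{(fixed particle number)}.
\end{equation*}
The leading-order agreement of the two ensembles observed in~\cite{HWcap} therefore persists as long as the capacity diverges, and ends when it becomes bounded.
\end{remark}

Proposition~\ref{prop3} and the two corollaries below are proved in section~\ref{sec:p3}. The first corollary lists the successive stages of the crossover.

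\begin{corollary}\label{cor1}
Let $m\to\infty$ with $n-m$ fixed, and let $t$ be given by~\eqref{eq:t}.
\begin{enumerate}
\item[(i)] If $t\to t_0\in[-\infty,\infty]$, then $\E[C(\Psi_K)]/m\to(\pi^2/8-1)\,\V[(G-t_0)_+]$, where the variance is read as $1$ for $t_0=-\infty$ and as $0$ for $t_0=\infty$.
\item[(ii)] If $t>0$ and $t^2/\ln m\to\beta\in(1,2)$, then the entropy has reached its Haar value but the capacity diverges:
\begin{equation*}
\E[S(\Psi_K)]=m\ln2+s_\infty+o(1),\qquad \E[C(\Psi_K)]=m^{1-\beta/2+o(1)}.
\end{equation*}
\item[(iii)] If $t>0$ and $t^2-2\ln m+3\ln\ln m\to2s$ with $s\in(-\infty,\infty]$, then
\begin{equation*}
\E[C(\Psi_K)]\longrightarrow c_\infty+\Big(\frac{\pi^2}8-1\Big)\frac{\e^{-s}}{2\sqrt\pi}.
\end{equation*}
\end{enumerate}
\end{corollary}

The second corollary treats subsystems of proportional size. The threshold $\kappa(f)$ is the same for both ensembles and for all fillings with $m\le p\le n$.

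\begin{corollary}\label{cor2}
Let $N\to\infty$ with $m/N\to f\in(0,1/2]$, $\nu\to\nu_0$ and $N^{-1}\ln K\to\omega$. If $\omega<\kappa(f)$, then
\begin{equation*}
\frac{\E[S(\Psi_K)]}N\to f\,h(\nu_0)-\kappa(f)+\omega,\qquad \E[C(\Psi_K)]=v+O(1).
\end{equation*}
If $\omega>\kappa(f)$, then
\begin{equation*}
\frac{\E[S(\Psi_K)]}N\to f\,h(\nu_0),\qquad \frac{\E[C(\Psi_K)]}N\to f(1-f)\,\nu_0(1-\nu_0)\ln^2\frac{1-\nu_0}{\nu_0},
\end{equation*}
and moreover $\E[C(\Psi_K)]=O(1)$ for an arbitrary particle number.
\end{corollary}

\section{Computation of average capacity}\label{sec:proofs}
Let $\sigma(X)$ be the decreasing sequence of singular values of a matrix $X$, padded with zeros. We will repeatedly use Mirsky's inequality~\cite{Bhatia}
\begin{equation}\label{eq:mirsky}
\|\sigma(X)-\sigma(Z)\|\le\|X-Z\|.
\end{equation}

\subsection{Entanglement spectrum of a superposition}\label{sec:p1}
We bound $T$ from above by a rank estimate and from below by a fourth moment estimate. Splitting each summand according to the size of its singular values is familiar from one-shot information theory~\cite{AP21,CLPWW22} and from noncommutative Rosenthal inequalities~\cite{JX08}. Here we choose spectral functions for which the splitting loses no constant factor. The two estimates then become inequalities between distribution functions.

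Fix a block $q$ and drop its index. In this subsection, $X$ and $\xi_k$ denote the $q$-th blocks of the matrices in~\eqref{eq:super}, and the laws of $T$, $M$ and $U=H+\ln K$ are conditioned on $Q=q$. By~\eqref{eq:HT}, for every bounded measurable $\chi$,
\begin{equation}\label{eq:dict}
\E\sum_i\lambda_i(X)\chi(-\ln\lambda_i(X))=w\,\E\chi(T),\qquad
\E\sum_{k,i}\lambda_i(\xi_k)\chi(-\ln\lambda_i(\xi_k))=w\,\E\chi(U).
\end{equation}
Isotropy gives
\begin{equation}\label{eq:iso}
\sum_k\E\,\xi_k\xi_k^\dag=\frac{d'}D\,\mathbb I,\qquad \sum_k\E\,\xi_k^\dag\xi_k=\frac dD\,\mathbb I.
\end{equation}

\subsubsection{Upper bound}
Fix $s\in\mathbb R$. Split the singular value decomposition of $\xi_k$ as $\xi_k=y_k+z_k$, where $y_k$ contains the terms with $\lambda_i(\xi_k)>\e^{-s}$. By~\eqref{eq:mirsky}, the $\lambda_i(X)$ that follow the largest $\sum_k\rank y_k$ of them add up to at most $\|\sum_kz_k\|^2$. Hence
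\begin{equation*}
\sum_i\min\{\lambda_i(X),\e^{-s}\}\le\e^{-s}\sum_k\rank y_k+\Big\|\sum_kz_k\Big\|^2.
\end{equation*}
Each $z_k$ is $\e^{\imath\theta_k}$ times a function of $\phi_k$, so the cross terms have mean zero. The right-hand side therefore has mean $\E\sum_{k,i}\min\{\lambda_i(\xi_k),\e^{-s}\}$. The left-hand side is also at most $\e^{-s}\min\{d,d'\}\le2w\,\e^{\ell-s}$.

Let $\mathcal E$ be a standard exponential variable independent of $T$ and $U$. Since $\min\{\lambda,\e^{-s}\}=\lambda\,\PP(-\ln\lambda+\mathcal E>s)$, the identities~\eqref{eq:dict} turn the two bounds into
\begin{equation*}
\PP(T+\mathcal E>s)\le\min\big\{\PP(U+\mathcal E>s),\ \PP(\ell+\ln2+\mathcal E>s)\big\}.
\end{equation*}
Realize the three sums as quantile functions of one uniform variable. This gives a coupling in which $T+\mathcal E_1\le\min\{U+\mathcal E_2,\,\ell+\ln2+\mathcal E_3\}$, where each $\mathcal E_i$ has the law of $\mathcal E$. In that coupling,
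\begin{equation}\label{eq:up}
T-M\le\ln2+\mathcal E_2+\mathcal E_3.
\end{equation}

\subsubsection{Lower bound}
For $\tau\ge0$, define
\begin{equation*}
g(\tau)=\min_{\zeta\ge0}\big[(1-\zeta)^2+\tau\zeta^4\big],
\end{equation*}
and let $\zeta(\tau)\in[0,1]$ be the minimizer. The function $g$ is continuous and nondecreasing. It satisfies $g(\tau)\le\min\{1,\tau\}$ and
\begin{equation*}
1-g(\tau)\le\max_{\zeta\geq0}\,(2\zeta-\tau\zeta^4)=\tfrac32(2\tau)^{-1/3}.
\end{equation*}
Thus $s\mapsto g(\e^s)$ is the distribution function of a real variable $W$, and $\PP(|W|>s)\le\e^{1-s/3}$ for $s\ge0$. We take $W$ independent of $T$ and $U$.

By~\eqref{eq:mirsky}, every matrix $Z$ of the same size as $X$ satisfies
\begin{equation}\label{eq:var}
\sum_i\lambda_i(X)\,g\big(\e^s\lambda_i(X)\big)\le\sum_i\Big[\big(\sigma_i(X)-\sigma_i(Z)\big)^2+\e^s\sigma_i(Z)^4\Big]\le\|X-Z\|^2+\e^s\|Z\|_4^4.
\end{equation}
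We choose $Z=\sum_kz_k$, where now $z_k$ is obtained from $\xi_k$ by replacing each singular value $\sigma$ with $\sigma\zeta(\e^s\sigma^2)$. By the definition of $\zeta$,
\begin{equation}\label{eq:opt}
\|\xi_k-z_k\|^2+\e^s\|z_k\|_4^4=\sum_i\lambda_i(\xi_k)\,g\big(\e^s\lambda_i(\xi_k)\big).
\end{equation}
Averaging over the phases and using independence gives $\E\|X-Z\|^2=\sum_k\E\|\xi_k-z_k\|^2$ and
\begin{equation*}
\E\|Z\|_4^4=\sum_k\E\|z_k\|_4^4+\sum_{k\ne l}\Big(\tr\big(\E[z_kz_k^\dag]\,\E[z_lz_l^\dag]\big)+\tr\big(\E[z_k^\dag z_k]\,\E[z_l^\dag z_l]\big)\Big).
\end{equation*}
Since $z_kz_k^\dag\le\xi_k\xi_k^\dag$ and $z_k^\dag z_k\le\xi_k^\dag\xi_k$, equation~\eqref{eq:iso} bounds the sum over $k\neq l$ by $d(d'/D)^2+d'(d/D)^2=w\,\e^{-\ell}$. We take the mean of~\eqref{eq:var} and insert~\eqref{eq:opt}. As $g(\e^s\lambda)=\PP(-\ln\lambda+W\le s)$, the identities~\eqref{eq:dict} yield
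\begin{equation}\label{eq:lowcdf}
\PP(T+W\le s)\le\min\big\{1,\ \PP(U+W\le s)+\e^{s-\ell}\big\}.
\end{equation}
Let $V$ be uniform on $[0,1]$. The right-hand side of~\eqref{eq:lowcdf} is the distribution function of the minimum of the $V$-quantile of $U+W$ and of $\ell+\ln(1-V)$. Hence there is a coupling in which $T+W_1\ge\min\{U+W_2,\,\ell-\mathcal E_4\}$, where $W_1,W_2$ have the law of $W$ and $\mathcal E_4$ has the law of $\mathcal E$. In that coupling,
\begin{equation}\label{eq:low}
M-T\le|W_1|+|W_2|+\mathcal E_4.
\end{equation}

\subsubsection{The coupling}
For $r\ge1$ we have $\|\mathcal E\|_{L^r}\le r$. Also $\|W\|_{L^r}\le6r$, because $|W|$ is stochastically dominated by $3+3\mathcal E$. The right-hand sides of~\eqref{eq:up} and~\eqref{eq:low} thus have $L^r$ norms at most $3r$ and $13r$.

Given $Q=q$, we now define $T$ and $H$ as quantile functions of one uniform variable. As $M$ is a nondecreasing function of $H$, this is the monotone coupling of $T$ and $M$. It minimizes the mean of every convex function of $T-M$ among all couplings~\cite[section 2.2]{Villani}. It therefore satisfies both $\|(T-M)_+\|_{L^r}\le3r$ and $\|(M-T)_+\|_{L^r}\le13r$. Averaging over $q$ proves proposition~\ref{prop1}.

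\subsection{Average capacity for subsystems of proportional size}\label{sec:p2}
From now on $\phi$ is a random Gaussian state, and $X$, $\xi_k$ again denote the full matrices in~\eqref{eq:super}. We need two lemmas, which are proved in appendix~\ref{app:single}.

\begin{lemma}\label{lemma1}
For all $s\ge0$,
\begin{gather}
\PP(|S(\phi)-\mu|>s)+\PP(|C(\phi)-v|>s)\le c'\e^{-cs^2},\label{eq:conc}\\
\PP(|H-\mu|>s)\le c'\e^{-c\min\{s,\,s^2/m\}}.\label{eq:Htail}
\end{gather}
Given $\phi$, the variable $H$ has mean $S(\phi)$ and variance $C(\phi)$, and its $j$-th cumulant is at most $10^jj!\,m$ in absolute value.
\end{lemma}

\begin{lemma}\label{lemma2}
Put $\delta=0$ for an arbitrary particle number and $\delta=Q-m\nu$ for a fixed one. Then $\PP(|\delta|>s)\le2\e^{-2s^2/m}$ and
\begin{equation}\label{eq:ell}
\ell_Q=\min\big\{m\,h(\nu)+h'(\nu)\delta,\ n\,h(\nu)-h'(\nu)\delta\big\}+O\big(\ln N+\delta^2/N\big).
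\end{equation}
In particular, $\PP(|\ell_Q-m\,h(\nu)|>\epsilon N)=O(\e^{-cN})$ for each fixed $\epsilon>0$.

If $m\to\infty$ with $n-m$ fixed, then $\ell_Q-m\ln2$ is bounded in $L^4$. Moreover, $d_Q\to\infty$ and $d_Q/d_Q'\to\alpha$ in probability, and $\ln(D/d_Q')-m\ln2\to\Theta$ in law.
\end{lemma}

\subsubsection{Normalization and fluctuations}
For $j=1,2$, put $I_j(X)=\sum_i\lambda_i(X)(-\ln\lambda_i(X))^j$, so that $\E[T^j]=\E[I_j(X)]$. On unit vectors, $S=I_1$ and $C=I_2-I_1^2$.

We regularize these functionals. Choose $\chi_j\in C^2(\mathbb R)$ equal to $(-s)^j$ for $s\in[-3N,0]$, with $\chi_j$, $\chi_j'$ and $\chi_j''$ uniformly $O(N^j)$. Define
\begin{equation*}
F_j(X)=\sum_i\varphi_j(\sigma_i(X)),\qquad\varphi_j(\sigma)=\sigma^2\chi_j(\ln\sigma^2).
\end{equation*}
For a unit vector of rank at most $4^N$, only eigenvalues below $\e^{-3N}$ are affected. For such vectors,
\begin{equation}\label{eq:reg}
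I_j=F_j+O(\e^{-N})=O(N^j).
\end{equation}
The function $\varphi_j$ is even, $\varphi_j'(0)=0$, and $\varphi_j''=(2\chi_j+6\chi_j'+4\chi_j'')(\ln\sigma^2)=O(N^2)$ for $\sigma\ne0$. Consequently,
\begin{gather}
|F_j(X)-F_j(Z)|\le c'N^2(\|X\|+\|Z\|)\,\|\sigma(X)-\sigma(Z)\|,\label{eq:lip}\\
\|\nabla F_j(X)-\nabla F_j(Z)\|\le c'N^2\|X-Z\|,\qquad\nabla F_j(0)=0.\label{eq:smooth}
\end{gather}
To obtain~\eqref{eq:smooth}, write $F_j(X)=\frac12\tr\varphi_j(\widehat X)$ with the Hermitian matrix $\widehat X=\left(\begin{smallmatrix}0&X\\X^\dag&0\end{smallmatrix}\right)$. The gradient is a block of $\varphi_j'(\widehat X)$, and a Lipschitz function acts on Hermitian matrices with the same Lipschitz constant in the Hilbert--Schmidt norm~\cite{Bhatia}.

Let $R=\|X\|^2$. Averaging over the phases and using isotropy gives
\begin{equation}\label{eq:norm}
\E(R-1)^2=K^{-2}\sum_{k\ne l}\E|\langle\phi_k|\phi_l\rangle|^2\le1/D\le2^{-m}.
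\end{equation}
We have $I_1(X)=RI_1(\Psi_K)-R\ln R$ and $I_2(X)=RI_2(\Psi_K)-2I_1(\Psi_K)R\ln R+R\ln^2R$. Both $|R\ln R|$ and $R\ln^2R$ are at most $|R-1|+|R-1|^2$. Hence~\eqref{eq:reg} and~\eqref{eq:norm} imply
\begin{equation}\label{eq:transfer}
\E[S(\Psi_K)]=\E[T]+O(\e^{-cN}),\qquad \E[C(\Psi_K)]+\V[S(\Psi_K)]=\V[T]+O(\e^{-cN}).
\end{equation}

Since $\|\xi_k\|^2=1/K$, the bound~\eqref{eq:smooth} gives
\begin{equation*}
F_j(X)-F_j(X-\xi_k)=\mathrm{Re}\,\langle\nabla F_j(X-\xi_k)|\xi_k\rangle+O(N^2/K).
\end{equation*}
By independence and isotropy, the inner product has second moment $O(N^4/(KD))$. The Efron--Stein inequality~\cite[theorem 3.1]{BLM} now gives
\begin{equation*}
\V[F_j(X)]\le\sum_k\E\big(F_j(X)-F_j(X-\xi_k)\big)^2=O\big(N^4(K^{-1}+D^{-1})\big).
\end{equation*}
By~\eqref{eq:lip}, $|F_j(X)-F_j(\Psi_K)|\le c'N^2|R-1|$. Together with~\eqref{eq:reg} and~\eqref{eq:norm}, this shows that
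\begin{equation}\label{eq:largeK}
\V[S(\Psi_K)]+\V[C(\Psi_K)]=O\big(N^6(K^{-1}+D^{-1})\big).
\end{equation}

\subsubsection{Superpositions below the threshold}
Assume $\ln K\le(\kappa(m/N)-\epsilon)N$. We show that the terms are nearly orthogonal on each subsystem, which is the mechanism identified in~\cite{QHK26}. Put $L_1=\mu+\epsilon N/4$ and $L_2=m\,h(\nu)-\epsilon N/4$. By~\eqref{eq:mu},
\begin{equation*}
K\e^{L_1-L_2}=O(\e^{-\epsilon N/2}).
\end{equation*}
Let $y_k$ be the part of the singular value decomposition of $\phi_k$ that has $\lambda\ge\e^{-L_1}$ and lies in blocks with $\ell_q\ge L_2$. Then $\rank y_k\le\e^{L_1}$, and lemmas~\ref{lemma1} and~\ref{lemma2} give
\begin{equation*}
\E\|\phi_k-y_k\|^2\le\PP(H>L_1)+\PP(\ell_Q<L_2)=O(\e^{-cN}).
\end{equation*}
Let $P_k$ and $P_k'$ be the orthogonal projections onto the sums of the ranges of $y_l$ and of $y_l^\dag$, respectively, over $l<k$. They are independent of $\phi_k$, have rank at most $K\e^{L_1}$, and are supported on blocks with $(d_q+d_q')/D\le\e^{-L_2}$. For $\tilde y_k=(\mathbb I-P_k)y_k(\mathbb I-P_k')$, isotropy therefore yields
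\begin{equation*}
\E\|y_k-\tilde y_k\|^2\le\E\tr(P_k\phi_k\phi_k^\dag)+\E\tr(P_k'\phi_k^\dag\phi_k)\le2K\e^{L_1-L_2}.
\end{equation*}

The ranges of the $\tilde y_k$ are mutually orthogonal, and so are those of the $\tilde y_k^\dag$. Hence $K^{-1/2}\sum_k\e^{\imath\theta_k}\tilde y_k$ has the same nonzero singular values as the direct sum $K^{-1/2}\bigoplus_k\tilde y_k$. We compare the first matrix with $X$ and the second with the unit vector
\begin{equation*}
\Omega=K^{-1/2}\bigoplus_k\phi_k.
\end{equation*}
The $\tilde y_k$ do not depend on the phases, so both mean squared distances equal $K^{-1}\sum_k\E\|\phi_k-\tilde y_k\|^2$. By~\eqref{eq:mirsky}, $\E\|\sigma(X)-\sigma(\Omega)\|^2=O(\e^{-cN})$. Replacing $X$ by $\Psi_K$ at most doubles this distance, because $\|\Omega\|=1$.

Since $\rank\Omega\le K2^m\le4^N$, equations~\eqref{eq:reg} and~\eqref{eq:lip} show that $S(\Psi_K)$ and $C(\Psi_K)$ agree, up to $O(\e^{-cN})$ in $L^2$, with
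\begin{equation}\label{eq:direct}
S(\Omega)=\ln K+\bar S,\qquad C(\Omega)=\frac1K\sum_kC(\phi_k)+\frac1K\sum_k\big(S(\phi_k)-\bar S\big)^2,
\end{equation}
where $\bar S=K^{-1}\sum_kS(\phi_k)$. Taking means proves~\eqref{eq:subS} and~\eqref{eq:subC}.

By~\eqref{eq:conc}, the sample means and the sample variance in~\eqref{eq:direct} have variance $O(1/K)$. With $\epsilon=\kappa(f_0)/2$, this proves~\eqref{eq:selfav} for $\ln K\le\kappa(f_0)N/2$. For larger $K$, \eqref{eq:selfav} follows from~\eqref{eq:largeK}. Finally, by proposition~\ref{prop1}, the means of $T$ and $M$ differ by $O(1)$, and so do their standard deviations. Combining this with~\eqref{eq:transfer} and~\eqref{eq:selfav} gives~\eqref{eq:master}, and proposition~\ref{prop2} is proved.

\subsection{Asymptotic capacity}\label{sec:p3}
Let $n-m$ be fixed. To prove uniformity in $K$, it suffices to consider sequences $K=K(m)$ along which $t$ converges to some $t_0\in[-\infty,\infty]$. Define
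\begin{equation*}
Y=\frac{(2\ln2-1)m-H}{\sqrt v},\qquad J=(m\ln2-\ln K-H)_+=\sqrt v\,(Y-t)_+.
\end{equation*}
Since $|M-(m\ln2-J)|\le|\ell_Q-m\ln2|$, proposition~\ref{prop1} and lemma~\ref{lemma2} give the decomposition
\begin{equation}\label{eq:decomp}
T=m\ln2-J+\Delta,\qquad\|\Delta\|_{L^4}=O(1).
\end{equation}
The term $J$ will produce the normal profile, and $\Delta$ the Haar constants.

\subsubsection{The normal profile}
By~\eqref{eq:mu}, $\mu=(2\ln2-1)m+O(1)$. Equations~\eqref{eq:v} and~\eqref{eq:Htail} then give
\begin{equation}\label{eq:Ytail}
\PP(|Y|>s)\le c'\e^{-c\min\{s^2,\,s\sqrt m\}}.
\end{equation}
We use Cram\'er's theorem in the following form~\cite[theorem 2.1]{DJS22}. If a real variable $Y'$ has mean $0$, variance $1$, and $j$-th cumulant bounded by $(j-2)!/B^{j-2}$ for all $j\ge3$, then, with absolute constants,
\begin{equation*}
\PP(Y'\ge s)=\PP(G\ge s)\,\e^{O(s^3/B)}\Big(1+O\Big(\frac{1+s}B\Big)\Big),\qquad0\le s\le cB.
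\end{equation*}
Condition on a state $\phi$ with $|S(\phi)-\mu|+|C(\phi)-v|\le m^{1/10}$. By lemma~\ref{lemma1} and~\eqref{eq:v}, the theorem applies to $Y'=(S(\phi)-H)/\sqrt{C(\phi)}$ and to $-Y'$, with $B=c\sqrt m$. For $|s|\le\ln m$, the event $Y\ge s$ has the form $Y'\ge s+O(m^{-2/5})$. This shift changes the normal tail by a factor $1+o(1)$. By~\eqref{eq:conc}, the excluded states have probability $O(\e^{-cm^{1/5}})$, which is negligible compared with $\PP(G\ge\ln m)$. We conclude that
\begin{equation}\label{eq:cramer}
\PP(Y\ge s)=(1+o(1))\,\PP(G\ge s)\qquad\text{uniformly for }|s|\le\ln m.
\end{equation}

Suppose first that $t_0<\infty$. By~\eqref{eq:Ytail} and~\eqref{eq:cramer}, $\max\{Y,t\}$ converges to $\max\{G,t_0\}$ in law, with its first two moments. Since $(Y-t)_+=\max\{Y,t\}-t$, we obtain
\begin{equation}\label{eq:J}
\begin{aligned}
\E[J]&=(1+o(1))\sqrt v\;\E[(G-t)_+]+o(1),\\
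\V[J]&=(1+o(1))\,v\,\V[(G-t)_+]+o(1).
\end{aligned}
\end{equation}
Both quantities diverge, so the bounded contributions of $\Delta$ and of $\V[S(\Psi_K)]$ are negligible. Proposition~\ref{prop3} follows in this case from~\eqref{eq:transfer} and~\eqref{eq:decomp}.

Suppose next that $t\to\infty$. For $j=1,2$, write
\begin{equation*}
\E[(Y-t)_+^j]=j\int_t^\infty(s-t)^{j-1}\,\PP(Y\ge s)\dd s.
\end{equation*}
By~\eqref{eq:Ytail}, the range $s>\ln m$ contributes $o(1/m)$, and the same is true with $G$ in place of $Y$. Hence~\eqref{eq:cramer} gives $\E[(Y-t)_+^j]=(1+o(1))\E[(G-t)_+^j]+o(1/m)$. Now $\PP(J>0)\to0$, so $\E[J]^2\le\PP(J>0)\E[J^2]=o(\E[J^2])$, and likewise for $(G-t)_+$. Thus~\eqref{eq:J} holds in this case too. H\"older's inequality also gives
\begin{equation}\label{eq:cov}
|\mathrm{Cov}(J,\Delta)|\le\|J\|_{L^2}\,\PP(J>0)^{1/4}\,\|\Delta-\E\Delta\|_{L^4}=o(1+\V[J]).
\end{equation}

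\subsubsection{The Haar constants}
It remains to find the limits of $\E[\Delta]$ and $\V[\Delta]$ when $t\to\infty$. The following lemma is proved in appendix~\ref{app:mp}.

\begin{lemma}\label{lemma3}
Let $\xi_1,\dots,\xi_K$ be independent and identically distributed $d\times d'$ matrices. Assume that their law is invariant under multiplication by a phase, and that their entries are uncorrelated with variance $1/(Kd')$. Suppose that $K,d\to\infty$, that $d/d'\to\alpha\in(0,1]$, and that for some sequence $\epsilon\to0$,
\begin{equation*}
\eta=\frac Kd\,\E\sum_i\lambda_i(\xi_1)\,\mathbf 1\{\lambda_i(\xi_1)>\epsilon\}\longrightarrow0.
\end{equation*}
Then, with $\lambda_i=\lambda_i(\sum_k\xi_k)$, the measure $d^{-1}\E\sum_i\lambda_i\delta_{\lambda_i}$ converges weakly to the law of $\Lambda$.
\end{lemma}

We apply the lemma to the $q$-th blocks of the summands in~\eqref{eq:super}, multiplied by $\sqrt{D/d_q'}$. Isotropy gives the required covariance. By~\eqref{eq:dict}, the quantity $\eta$ equals
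\begin{equation*}
\eta_q(\epsilon)=\PP\big(H+\ln K<\ln(D/d_q')-\ln\epsilon\ \big|\ Q=q\big).
\end{equation*}
Now $H+\ln K-m\ln2=\sqrt v\,(t-Y)$ tends to infinity in probability, while $\ln(D/d_Q')-m\ln2$ is tight by lemma~\ref{lemma2}. Hence $\E[\eta_Q(\epsilon)]\to0$ for each fixed $\epsilon$, and so also along some sequence $\epsilon\to0$.

With lemma~\ref{lemma2}, it follows that the hypotheses of lemma~\ref{lemma3} hold uniformly on a set of blocks whose total weight tends to one. For these blocks, the conditional law of $T-\ln(D/d_q')$ converges to that of $-\ln\Lambda$. This limit does not depend on $q$, so $T-m\ln2$ converges in law to $\Theta-\ln\Lambda$, with $\Theta$ and $\Lambda$ independent.

Since $\PP(J>0)\to0$, the variable $\Delta$ has the same limit. Its $L^4$ bound then gives $\E[\Delta]\to s_\infty$ and $\V[\Delta]\to c_\infty>0$. By~\eqref{eq:decomp} and~\eqref{eq:cov},
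\begin{equation*}
\E[T]=m\ln2+s_\infty-\E[J]+o(1),\qquad\V[T]=(1+o(1))\big(\V[J]+c_\infty\big).
\end{equation*}
Also $\V[S(\Psi_K)]\to0$ by~\eqref{eq:selfav}. Equations~\eqref{eq:transfer} and~\eqref{eq:J} now prove proposition~\ref{prop3}.

\begin{remark}
The terms may also be drawn from a single Gaussian basis, such as the eigenbasis of one invariant random quadratic Hamiltonian. Let $\mathcal U$ be a Haar random Gaussian unitary of either type. Given $\mathcal U$, let $\phi$ be uniform on the image under $\mathcal U$ of the occupation number basis of $\mathcal H$, so that the $\phi_k$ are sampled with replacement. This conditional ensemble is isotropic and consists of Gaussian states. Apart from these two properties, the proof of proposition~\ref{prop3} uses only a bound of the form~\eqref{eq:conc}, with the same numbers $\mu$ and $v$. Unconditionally, $\phi$ has the law of the original ensemble. By~\eqref{eq:conc} and Markov's inequality, the conditional mean of $\e^{c(S(\phi)-\mu)^2/2}+\e^{c(C(\phi)-v)^2/2}$ given $\mathcal U$ is therefore bounded in probability. Hence proposition~\ref{prop3} holds for the averages at fixed $\mathcal U$, with error terms that tend to zero in probability.
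\end{remark}

\subsubsection{The corollaries}
Part (i) of corollary~\ref{cor1} follows from~\eqref{eq:prop3C} and~\eqref{eq:v}. Parts (ii) and (iii) follow by inserting~\eqref{eq:v} and the normal tail asymptotics
\begin{equation*}
\E[(G-t)_+]\sim\frac{\e^{-t^2/2}}{\sqrt{2\pi}\,t^2},\qquad\V[(G-t)_+]\sim\frac{2\,\e^{-t^2/2}}{\sqrt{2\pi}\,t^3},\qquad t\to\infty,
\end{equation*}
into~\eqref{eq:prop3C} and~\eqref{eq:prop3S}.

In corollary~\ref{cor2}, the case $\omega<\kappa(f)$ follows from~\eqref{eq:mu}, \eqref{eq:subS}, \eqref{eq:subC} and~\eqref{eq:conc}. Let $\omega>\kappa(f)$. By~\eqref{eq:mu} and lemmas~\ref{lemma1} and~\ref{lemma2}, $M=\ell_Q$ outside an event of probability $O(\e^{-cN})$. As $0\le\ell_Q-M\le N$, we may replace $M$ by $\ell_Q$ in~\eqref{eq:master}. The entropy limit then follows from~\eqref{eq:ell}. For an arbitrary particle number, $\ell_Q$ is constant, so the average capacity is $O(1)$.

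For a fixed particle number and $f<1/2$, the first entry in~\eqref{eq:ell} is the minimum outside an event of probability $O(\e^{-cN})$. Therefore $\V[\ell_Q]=h'(\nu)^2\,\V[\delta]+o(N)$, and the hypergeometric variance $\V[\delta]=mn\nu(1-\nu)/(N-1)$ gives the stated limit. If $f=1/2$, the condition $m\le p\le n$ forces $\nu_0=1/2$. Then $h'(\nu)\to0$, and~\eqref{eq:ell} gives $\V[\ell_Q]=o(N)$, as required.

\section{Conclusion}
We have followed the entanglement capacity from the fermionic Gaussian ensembles to the Haar ensemble along equal-weight superpositions with random phases. For a fixed difference of subsystem sizes, the Gaussian volume law survives up to about $(\e/2)^m$ terms, and the capacity stays unbounded for a further range of $K$ after the entropy has saturated. The average capacity of a single Gaussian state sets both the height of the plateau and the width of its collapse. For proportional subsystems we obtained the finite-size formula~\eqref{eq:master} and the behavior on either side of the threshold, but did not evaluate the critical window. Another open question is whether the same crossover occurs in the eigenstates of weakly interacting fermions, where the weights and phases are determined by the interaction.

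\appendix
\section{Estimates for a single Gaussian state}\label{app:single}
\subsection{Proof of lemma~\ref{lemma1}}
Concentration of Jacobi ensembles through log-concavity is a known method; see~\cite{DP12}. Put $x_i=\cos\vartheta_i$. On the convex set $0<\vartheta_1<\dots<\vartheta_m<\pi/\gamma$, the density~\eqref{eq:density} becomes proportional to
\begin{equation*}
\prod_{i<j}\sin^2\frac{\gamma(\vartheta_j-\vartheta_i)}2\,\sin^2\frac{\gamma(\vartheta_j+\vartheta_i)}2\ \prod_i\sin^{2a+1}\frac{\vartheta_i}2\,\cos^{2b+1}\frac{\vartheta_i}2.
\end{equation*}
The second derivatives of $-\ln\sin$ and $-\ln\cos$ are at least $1$. The Hessian of minus the logarithm of this density is therefore at least $(\gamma^2(m-1)+1/2)\,\mathbb I\ge(m/2)\,\mathbb I$. Under such a density, an $L$-Lipschitz function $F$ satisfies $\PP(|F-\E F|>s)\le2\exp(-ms^2/(4L^2))$~\cite{BL00}.

The summands in~\eqref{eq:linear} are $h(\cos^2(\vartheta/2))$ and $\sin^2\vartheta\,\ln^2\cot(\vartheta/2)$. Both have bounded derivatives on $(0,\pi)$. Thus $S(\phi)$ and $C(\phi)$ are $O(\sqrt m)$-Lipschitz functions of the angles, which proves~\eqref{eq:conc}.

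Given $\phi$, the variable $H$ has mean $S(\phi)$ and variance $C(\phi)$ by definition. It is a sum of $m$ independent variables, whose moment generating functions have the form $\varrho(z)=y^{1-z}+(1-y)^{1-z}$ with $y\in[0,1]$. We have $\varrho(0)=1$, and $|\varrho(z)|\le\sqrt2$ for complex $|z|\le1/2$. The Schwarz lemma gives $|\varrho(z)-1|\le5|z|$ there, so $|\ln\varrho(z)|\le1$ for $|z|\le1/10$. Cauchy's estimate yields the cumulant bound. Summing the cumulant series gives $\ln\E[\e^{z(H-S(\phi))}\,|\,\phi]\le200\,mz^2$ for real $|z|\le1/20$. Chernoff's bound and~\eqref{eq:conc} then imply~\eqref{eq:Htail}.

\subsection{Proof of lemma~\ref{lemma2}}
For an arbitrary particle number, we have $D/d_q'=2^m$, $d_q/d_q'=2^{m-n}$ and $\ell_q=m\ln2-\ln(1+2^{m-n})$. All claims follow.

For a fixed particle number, $Q$ is hypergeometric with mean $m\nu$, and the tail bound is Hoeffding's inequality~\cite{Hoeffding63}. We use the elementary bounds
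\begin{equation}\label{eq:binom}
\frac{\e^{kh(j/k)}}{\sqrt{2k}}\le\binom kj\le\e^{kh(j/k)},\qquad0\le h(\nu)+h'(\nu)(y-\nu)-h(y)\le\frac{(y-\nu)^2}{\nu(1-\nu)}.
\end{equation}
Since $f_0\le\nu\le1-f_0$, they give, up to errors $O(\ln N+\delta^2/N)$,
\begin{equation*}
\ln D=N h(\nu),\qquad\ln d_Q=m\,h(\nu)+h'(\nu)\delta,\qquad\ln d'_Q=n\,h(\nu)-h'(\nu)\delta.
\end{equation*}
This proves~\eqref{eq:ell}.

Now let $n-m$ be fixed, so that $p=N/2+O(1)$ and $Q=m/2+\delta+O(1)$. Then $D$ is of order $4^m/\sqrt m$, and $d_q+d'_q=O(2^m/\sqrt m)$ for all $q$. The bounds~\eqref{eq:binom}, with $1/2$ in place of $\nu$, also give $d_Q\ge2^m\e^{-4(Q-m/2)^2/m}/\sqrt{2m}$. Hence $|\ell_Q-m\ln2|=O(1+\delta^2/m)$, which is bounded in $L^4$.

Finally, the de Moivre--Laplace formula shows that, uniformly for $\delta=q-m\nu=O(\sqrt m)$,
\begin{equation*}
d_q\to\infty,\qquad\frac{d_q}{d_q'}\to2^{m-n},\qquad\frac D{2^md_q'}\sim\frac{\e^{2\delta^2/m}}{\sqrt2},\qquad w_q\sim\frac{2\,\e^{-4\delta^2/m}}{\sqrt{\pi m}}.
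\end{equation*}
The last relation implies that $\delta\sqrt{8/m}\to G$ in law. The other three then give the remaining claims.

\section{Marchenko--Pastur limit for sums of isotropic matrices}\label{app:mp}
We prove lemma~\ref{lemma3} by Lindeberg's replacement method, as used for spectral distributions in~\cite{Chatterjee06}, replacing one whole summand at a time. For fixed $\tau>0$, put
\begin{equation*}
F(X)=\frac1d\tr\big(\widehat X-\imath\tau\big)^{-1}=\frac{2\imath\tau}d\tr\big(XX^\dag+\tau^2\big)^{-1}+\frac{\imath(d'-d)}{d\,\tau}.
\end{equation*}
The resolvent identity and H\"older's inequality bound its real derivatives, uniformly in $X$, by
\begin{equation*}
|F^{(j)}(X)[Z_1,\dots,Z_j]|\le\frac{c'}d\,\|Z_1\|_j\cdots\|Z_j\|_j,\qquad j=2,3.
\end{equation*}
Let $\mathcal R_X(Z)$ be the remainder of the second-order Taylor expansion of $F(X+Z)$ at $X$. The case $j=3$ bounds $\mathcal R_X(z)$, and the case $j=2$ bounds $\mathcal R_X(y+z)-\mathcal R_X(z)$. Together they give
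\begin{equation}\label{eq:rem}
|\mathcal R_X(y+z)|\le\frac{c'}d\big(\|z\|_3^3+\|y\|\,\|z\|+\|y\|^2\big).
\end{equation}

Let $\Gamma,\Gamma_1,\dots,\Gamma_K$ be independent $d\times d'$ matrices with independent centered complex Gaussian entries of variance $1/d'$. Replace the $\xi_k$ by $\Gamma_k/\sqrt K$ one after another. Phase invariance and the covariance assumption imply that the real and imaginary parts of the two matrices have the same joint moments of orders one and two. Only the Taylor remainders therefore contribute to the change in the mean of $F$.

For $\xi_k$ we apply~\eqref{eq:rem}, with $y$ the part having $\lambda_i(\xi_k)>\epsilon$ and $z$ the rest. Then $\|z\|_3^3\le\sqrt\epsilon\,\|z\|^2$, and $\sum_k\E\|\xi_k\|^2=d$. By the Cauchy--Schwarz inequality, these remainders contribute $O(\sqrt\epsilon+\sqrt\eta)$ in total. For $\Gamma_k/\sqrt K$ we take $y=0$. Since $\E\|\Gamma\|^2=d$ and $\E\|\Gamma\|_4^4=d(1+d/d')$, we have $\E\|\Gamma\|_3^3=O(d)$. Therefore
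\begin{equation*}
\Big|\E F\Big(\sum_k\xi_k\Big)-\E F(\Gamma)\Big|=O\big(\sqrt\epsilon+\sqrt\eta+K^{-1/2}\big)\longrightarrow0.
\end{equation*}

The mean eigenvalue distribution of $\Gamma\Gamma^\dag$ converges to the Marchenko--Pastur law with ratio $\alpha$~\cite{MP67}. As $\tau$ varies, $F$ determines the Stieltjes transform on the negative axis. Hence $d^{-1}\E\sum_{i=1}^d\delta_{\lambda_i}$ has the same weak limit. These measures and their limit all have first moment $1$, so they still converge weakly after multiplication by $\lambda$. The resulting limit is the law of $\Lambda$.

\end{document}
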